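# Label Smoothing Gives Deep $k$-NN Exponentially Fine Out-of-Distribution Detection for Tanh Networks on Analytic Manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

Bahri et al. (2021) hypothesized that label smoothing contracts each class in embedding space, and that this helps $k$-NN detect out-of-distribution (OOD) inputs. We derive the contraction from training, at the logit layer, and determine how much it helps. Suppose the classes are disjoint compact analytic $m$-manifolds with densities bounded below. Take a sufficiently wide tanh network of any depth that nearly minimizes the label smoothed loss on $n$ examples, with an exponentially small weight penalty. Then the $k$-NN radius of its logits detects random displacements of size $\exp(-cn^{1/m})$. In the worst case no detector does better, except in the constant $c$. With fixed $k$, $k$-NN on the inputs cannot go below $n^{-1/m}$. With hard labels, on two well-separated connected classes that lie in no hyperplane, exact minimizers miss all random displacements whose size tends to zero. These proofs use no kernel approximation. We also show that infinitely wide ReLU networks trained by gradient flow reach $(\log n/n)^{3/(2m)}$ on smooth submanifolds of the sphere with $m\ge3$.

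## 1 Introduction

A classifier used in fraud screening or medical imaging has to recognize inputs that are unlike its training data. The classical test measures the distance to the nearest training examples. For neural networks the usual baseline is the softmax confidence (Hendrycks & Gimpel, 2017). A strong alternative runs the nearest neighbor test on the network's embeddings (Bahri et al., 2021; Sun et al., 2022).

It is not clear why an embedding should help. It is trained only to tell the classes apart, and it may discard everything else. Bahri et al. found that detection improves when the network is trained with label smoothing. Building on Müller et al. (2019), they offered an explanation, which we paraphrase.

**Hypothesis 1** (Label Smoothed Embedding Hypothesis). *Label smoothing pulls the embeddings of each class together much more strongly than it pulls other points toward that class.*

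Their analysis postulates a map with this property and shows that it improves a ratio of $k$-NN radii. This leaves open whether training produces such a map, and how much can be gained.

We answer both questions for the logit layer. We measure a detector by its *resolution*, the smallest displacement from the data that it notices. On $m$-dimensional data, $k$-NN on the inputs is limited by the sample spacing $n^{-1/m}$.

Label smoothing removes this limit because a smoothed label imposes an equation on the logits, whereas a hard label only asks that they be large. A tanh network with bounded weights is analytic. If it nearly satisfies the equation at random points of an analytic class, it nearly satisfies it on the whole class. It cannot do so on much of a ball, since it would then be nearly constant, and the other classes forbid that. The classifier therefore learns an equation for each class, and the $k$-NN radius tests this equation.

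Our contributions are as follows.

- We prove both halves of the hypothesis for the logits of bounded-weight tanh networks that fit the smoothed labels on analytic classes. Depth, width and optimizer are arbitrary (Theorems 1 and 2).
- Our main result is that penalized training gives resolution $\exp(-cn^{1/m})$ on any disjoint compact analytic manifolds with densities bounded below (Theorem 3). This is minimax optimal up to $c$ (Theorem 4).
- We show that the smoothing is responsible. With hard labels and two well-separated classes, every minimizer at every depth sees only one linear projection of the input (Theorem 5).
- For tanh networks that fit the labels with dimension-independent weights, polynomially many samples in the dimension suffice (Theorem 6). For infinitely wide ReLU networks on smooth submanifolds of the sphere with $m\ge3$, gradient flow raises the sample spacing to the power $3/2$, up to logarithms (Theorem 7).

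## 2 Algorithm

We observe $n$ i.i.d. examples $(x_i,y_i)$ from a distribution $P$. The inputs lie in the unit ball of $\mathbb R^D$, and there are $K\ge2$ classes. Class $y$ has support $\mathcal X_y$, and $\mathcal X=\bigcup_y\mathcal X_y$.

Until Section 3.6, the network has $L\ge1$ fully connected tanh layers and an affine output layer. Let $f(x)\in\mathbb R^K$ be the logits with their mean subtracted, since the loss ignores the mean. Let $\|\theta\|$ be the largest norm of the incoming weights of any unit, using the Euclidean norm in the first layer and the $\ell_1$ norm afterwards. Biases are unrestricted.

Fix $\alpha\in(0,1)$. The smoothed label of class $y$ is $q_y=(1-\alpha)e_y+(\alpha/K)\mathbf 1$. Let $\tau_y$ be the centered logit vector whose softmax is $q_y$. Up to an additive constant, the label smoothed cross-entropy is
$$\mathcal L(\theta)=\frac1n\sum_{i=1}^n \ell_{y_i}(f(x_i)),\qquad \ell_y(z)=\mathrm{KL}\big(q_y\,\|\,\mathrm{softmax}(z)\big).$$
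The training objective is $\mathcal L(\theta)+\lambda\|\theta\|$, with $0<\lambda\le1$.

**Definition 1.** A network is a *near minimizer* if its objective is within $\lambda$ of the infimum for its architecture. For $R\ge1$, it is *$(R,\lambda)$-fit* if its objective is at most $R\lambda$. A fit network thus has $\|\theta\|\le R$ and $\mathcal L(\theta)\le R\lambda$.

**Definition 2.** The *$k$-NN radius* $r_k(x)$ is the $k$-th smallest of the distances $|f(x)-f(x_i)|$.

An input is declared OOD when $r_k(x)$ is large. We also consider the aggregate statistic $T$ of Bahri et al., in its population form. It computes the radius in several layers, one of which is the logit layer. It divides each radius by its mean under $P$, assumed positive, and averages the results.

The AUC of a score is the probability that an OOD point scores higher than an independent $X\sim P$, with ties counted as one half. For $0<s\le1$, we write $\mathrm{AUC}_s$ when the OOD point is $X'+sU$. Here $X'\sim P$, and $U$ is independent and uniform in the unit ball.

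## 3 Theoretical Results

The constants $c,C>0$ may change from line to line. They never depend on $n$, $k$, $\lambda$, $s$ or the widths. Manifolds are embedded, have no boundary, and have dimension $1\le m<D$. We write $\mathbb T_\rho=\{z\in\mathbb C^D:|\mathrm{Im}\,z|<\rho\}$. All proofs are in the appendix.

### 3.1 Label smoothed embedding result

We first assume that each class is made of analytic pieces, all of which are sampled.

**Assumption 1** (Analytic classes). Each $\mathcal X_y$ is a union of at most $A$ sets $G([-1,1]^m)$. Each $G$ extends holomorphically to the complex $1/A$-neighborhood of the cube, with $|G|\le A$. For $V$ uniform on the cube, $P(X\in\cdot\,,Y=y)\ge A^{-1}\,\mathbb P(G(V)\in\cdot)$.

**Theorem 1** (Classes contract). *Suppose Assumption 1 holds. With probability at least $1-Ce^{-cn}$, for every $\lambda$, every $(R,\lambda)$-fit network satisfies*
$$|f(x)-\tau_y|\le C\big(\lambda^c+e^{-cn^{1/m}}\big)\qquad\text{for all }y\text{ and all }x\in\mathcal X_y .$$
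*The constants depend only on $A,m,K,\alpha,L,R$.*

The bound covers unseen points. Meanwhile the distances between classes stay near $|\tau_y-\tau_{y'}|>0$. The second half of the hypothesis needs no assumption on the data.

**Theorem 2** (Other points do not). *Suppose $\|\theta\|\le R$, and $|f(x')-f(x'')|\ge\Delta>0$ for two points of the unit ball. Then for every $v\in\mathbb R^K$, every $t>0$, and every ball $B\subset B(0,2)$ of radius $s$,*
$$\frac{\mathrm{vol}\{x\in B:|f(x)-v|\le t\}}{\mathrm{vol}(B)}\le \frac{CD\,t^c}{s}.$$
*The constants depend only on $K,L,R,\Delta$.*

### 3.2 Out-of-distribution detection result

To apply these theorems, we need training to fit the labels with weights that stay bounded as $n$ grows.

**Assumption 2** (Analytic separation). There are holomorphic functions $F_1,\dots,F_K$ on $\mathbb T_{1/A}$, real on $\mathbb R^D$, with $|F_y(z)|\le Ae^{-|\mathrm{Re}\,z|}$. Each $F_y$ equals $1$ on $\mathcal X_y$ and $0$ on the other classes.

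Let $\mathcal P(A)$ be the set of distributions that satisfy both assumptions. Membership does not require the classes to have any particular shape.

**Proposition 1.** *If the classes are disjoint compact real-analytic $m$-manifolds with densities bounded below, then $P\in\mathcal P(A)$ for some $A$.*

We now state the main result.

**Theorem 3.** *Let $P\in\mathcal P(A)$, and let all widths be at least $K(n+1)$. Put $\varepsilon=\lambda^c+e^{-cn^{1/m}}$. With probability at least $1-Ce^{-cn}$, the following hold for every near minimizer and every $1\le k\le cn$.*

- *Every $x\in\mathcal X$ has $r_k(x)\le C\varepsilon$.*
- *For every $t\ge0$ and every ball $B\subset B(0,2)$ of radius $s$, the set $\{r_k\le t\}$ fills at most a fraction $C(t+\varepsilon)^c/s$ of $B$.*

*The constants depend only on $A,m,D,K,\alpha,L$. The same holds if, before training, an adversary moves every input by at most $\lambda$ and changes at most $\lambda n$ labels.*

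So the threshold $C\varepsilon$ raises no false alarms, and it rejects nearly all of every ball that is not extremely small.

**Corollary 1.** *In Theorem 3, take $\lambda\le e^{-n^{1/m}}$. On the same event, both $r_k$ and $T$ satisfy*
$$\mathrm{AUC}_s\ \ge\ 1-Ce^{-cn^{1/m}}/s\qquad\text{for all }0<s\le1 .$$
*This remains true if $X'$ has any other distribution on the unit ball.*

The choice $k=1$, $\lambda=e^{-n}$ requires no knowledge of $m$ or $A$.

*Remark.* The proof uses only that the network is $(R,\lambda)$-fit for a bounded $R$, so global minimization is not essential. For $L=1$, draw the first-layer weights uniformly from the sphere of radius $2\pi A$, with Gaussian biases. Once the width is large enough, the convex problem for the output layer yields a fit network (Lemma 4). Any later descent on all the weights keeps it fit, however far the features move.

### 3.3 Optimality result

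**Theorem 4.** *There are $A_0$ and $C$, depending only on $m,D,K$, with the following property. Let $A\ge A_0$, $0<\delta<1$ and $s\le\exp(-C(n/\delta)^{1/m})$. For every rule that builds a score from $n$ labeled examples, some $P\in\mathcal P(A)$ has $\mathbb E\,\mathrm{AUC}_s\le\frac12+\delta$.*

The minimax resolution is therefore $\exp(-\Theta(n^{1/m}))$, and a label smoothed classifier attains it. Without the embedding, $k$-NN is far from this rate.

**Proposition 2.** *Suppose $X$ has a density on a compact $C^1$ $m$-manifold, and fix $k$. If the OOD point lies within $o(n^{-1/m})$ of $X'\sim P$, then the expected AUC of the input-space $k$-NN radius tends to $\frac12$.*

### 3.4 Performance without label smoothing

We now keep the architecture and the penalty, and set $\alpha=0$.

**Theorem 5.** *Let $K=2$, $\alpha=0$ and $\lambda>0$, with any depth and widths. Suppose the classes lie in two balls of radius $r_0$ whose centers are more than $8r_0$ apart, and that both appear in the sample. Then the objective has a minimizer, and for every minimizer $f(x)$ depends only on one projection $w\cdot x$.*

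*Suppose also that the classes are connected compact analytic manifolds with densities, and that neither lies in a hyperplane. Then for all $n$ and $k\le n$,*
$$\mathrm{AUC}_s(r_k)\le\tfrac12+\psi(s),$$
*where $\psi$ depends only on $P$, and $\psi(s)\to0$ as $s\to0$.*

Two small hyperspheres with uniform densities satisfy the assumptions of both Theorem 3 and Theorem 5. On this example, every $\alpha\in(0,1)$ gives exponentially fine resolution. With $\alpha=0$ the resolution stays bounded away from zero, however $\lambda$ and $k$ are tuned.

### 3.5 High-dimensional result

The quantity $n^{1/m}$ grows slowly when $m$ is large. The next bound does not involve $m$.

**Theorem 6.** *Let $P$ be arbitrary. With probability at least $1-1/n$, every $(R,n^{-2})$-fit network satisfies*
$$\mathrm{AUC}_s(r_k)\ge1-CD\,n^{-c}/s$$
*for all $s$, and for all $k$ up to the size of the smallest class in the sample. The constants depend only on $K,\alpha,L,R$.*

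Here the existence of a fit network is a hypothesis. It holds if some network of norm at most $R$ equals $\tau_y$ on each $\mathcal X_y$, which allows curved classes of dimension $D-1$. For fixed $R$, a sample size polynomial in $D/s$ then suffices.

### 3.6 ReLU result

Theorem 2 is false for ReLU networks, which can be constant on a half-space. In wide networks, the random initialization supplies the missing variation.

Let the inputs lie on the unit sphere $\mathbb S^{D-1}$. Take a fully connected ReLU network of any depth, with Gaussian initial weights and biases, in the infinite-width limit of Jacot et al. (2018) and Lee et al. (2019). Its uncentered logits start as independent mean-zero Gaussian processes with covariance $\Sigma$. Gradient flow on all layers, with no penalty, is
$$\partial_t f(x)=-\frac1n\sum_i\Theta(x,x_i)\big(\mathrm{softmax}(f(x_i))-q_{y_i}\big),$$
where $\Theta$ is the neural tangent kernel. We use the limit as $t\to\infty$.

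**Theorem 7.** *Let the classes be disjoint compact $C^\infty$ $m$-manifolds in $\mathbb S^{D-1}$, with $m\ge3$ and densities bounded above and below. Put $h=(\log n/n)^{1/m}$. With probability at least $1-C/n$ over the sample, the following hold for $1\le k\le cn$.*

- *$\mathbb E\,r_k(X)^2\le Ch^3$, over $X\sim P$ and the initialization.*
- *For every $x\in\mathbb S^{D-1}\setminus\mathcal X$ and $r>0$, we have $\mathbb P(r_k(x)\le r)\le Cr/\mathrm{dist}(x,\mathcal X)$, over the initialization.*

*Hence any OOD distribution on the sphere at distance at least $s$ from $\mathcal X$ has expected AUC at least $1-Chs^{-2/3}$. The constants depend on $P$, $\alpha$ and the architecture.*

In-distribution radii shrink from order $h$ to at most order $h^{3/2}$, while OOD distances typically shrink by no more than a constant factor. This is the two-speed contraction that Bahri et al. postulated.

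## 4 Related Work

**Out-of-Distribution Detection.** The $k$-NN guarantees of Dasgupta & Kpotufe (2014), Gu et al. (2019) and Bahri et al. (2021) take the metric as given. Fang et al. (2022) show that OOD detection is not learnable without restrictions on the distributions. Deep SVDD (Ruff et al., 2018) trains a network toward a constant and has to guard against the trivial solution. In our setting the other classes play this role. Using initialization noise as a novelty signal, as in Theorem 7, goes back to random network distillation (Burda et al., 2019). Zanger et al. (2026) compute the law of that signal at infinite width. We know of no earlier result in which a classifier's embedding improves the rate of $k$-NN detection.

**Label Smoothing.** Zhou et al. (2022) and Guo et al. (2025) analyze the collapse of training embeddings under label smoothing. They treat features as free variables, so unseen inputs are outside their model. The closest work is Beck et al. (2026). For linear classifiers, they show that smoothing clusters the logits around finite targets, and that it recovers the signal direction when the classes lie in parallel hyperplanes. We start from the same observation about finite targets, and treat deep networks, curved classes and OOD inputs. Theorem 5 uses the unit-by-unit optimality condition of Bengio et al. (2005). Phuong & Lampert (2021) prove a related simplicity result for two-layer ReLU networks.

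**Manifold Estimation and Analytic Functions.** Aamari & Levrard (2019) estimate $C^\beta$ manifolds in Hausdorff distance at the rate $(\log n/n)^{\beta/m}$, using local polynomials designed for that task. Antonova et al. (2020) explicitly train analytic networks to vanish on data. Our tools are classical. The reduction to rays comes from Brudnyi & Ganzburg (1973), and Nazarov et al. (2003) give dimension-free bounds for analytic sublevel sets. Yomdin (2011) proves Remez inequalities for discrete sets, and Kalavasis et al. (2024) apply polynomial anti-concentration to transfer learning. Lemma 4 follows the Fourier representation of Irie & Miyake (1988).

## 5 Discussion and Conclusion

### 5.1 What about the hidden layers?

We prove contraction only at the logits. It cannot be expected everywhere, since a first layer with an injective weight matrix cannot map a class to a point. Corollary 1 shows that one contracting layer is enough for the aggregate statistic.

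There are other limits. The exponents $c$ can be very small, and they deteriorate with the depth and the weight bound. Exponential resolution requires exponentially small training loss and noise. We do not show that gradient descent finds a fit deep tanh network. We report no experiments.

### 5.2 Conclusion

For tanh networks on analytic classes, the Label Smoothed Embedding Hypothesis holds at the logit layer. It improves the resolution of $k$-NN from the sample spacing to the minimax order $\exp(-\Theta(n^{1/m}))$, and hard labels can forfeit this gain entirely.

# Appendix

## A Proofs

We need one result from the literature and two elementary lemmas. By enlarging $C$, we may assume that $n$ is large in Theorems 1, 3, 6 and 7.

**Lemma 1** (Remez inequality; Brudnyi & Ganzburg, 1973). *Let $Q\subset\mathbb R^m$ be a convex body, and let $E\subset Q$ have positive volume. Every real polynomial $p$ of degree at most $\nu$ satisfies*
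$$\sup_Q|p|\le\big(4m\,\mathrm{vol}(Q)/\mathrm{vol}(E)\big)^\nu\sup_E|p|.$$

**Lemma 2.** *Let $\|\theta\|\le R$ with $R\ge1$, and put $\rho=(2R)^{-L}$.*

*(a) $f$ is $\sqrt K R^{L+1}$-Lipschitz on $\mathbb R^D$. It extends holomorphically to $\mathbb T_\rho$, where $|f(z)-f(z')|\le2R\sqrt K$.*

*(b) $\ell_y$ is $\sqrt2$-Lipschitz. If $z$ is centered and $\ell_y(z)\le b$, then $|z-\tau_y|^2\le C\ell_y(z)$, with $C$ depending on $b,K,\alpha$.*

*(c) If $\mathcal L(\theta)\le R$, then $|f|\le C$ on $\mathbb T_\rho$, with $C$ depending on $R,K,\alpha$.*

*Proof.* (a) The Lipschitz bound follows layer by layer. On the strip $|\mathrm{Im}\,u|\le\pi/4$ we have $|\tanh u|\le1$. Hence $|\tanh'u|\le2$ and $|\mathrm{Im}\tanh u|\le2|\mathrm{Im}\,u|$ there. By induction, the pre-activations in layer $j\le L$ have imaginary part at most $R(2R)^{j-1}\rho\le\frac12$. So each uncentered logit is within $R$ of its bias. Centering does not increase distances.

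(b) The gradient of $\ell_y$ is a difference of two probability vectors. On centered vectors the Hessian is positive definite. Also $\ell_y$ is coercive there, because all entries of $q_y$ are positive. Hence $\ell_y$ is strongly convex on the compact convex set $\{\ell_y\le b\}$.

(c) Some example has loss at most $R$. Apply (b) to it, and then apply (a). ∎

The next lemma is a form of Cartan's classical estimate.

**Lemma 3.** *Let $\varphi$ be holomorphic on $\{|\mathrm{Im}\,r|<\rho\}$, with $|\varphi|\le1$ and $|\varphi(0)|\ge\delta>0$. Then $\{r\in[0,3]:|\varphi(r)|\le t\}$ has length at most $Ct^c$. The constants depend only on $\rho$ and $\delta$.*

*Proof.* The map $\zeta=\tanh(\pi r/4\rho)$ sends the strip onto the unit disc. It is bi-Lipschitz from $[0,3]$ onto some $[0,b_0]$ with $b_0<1$. Regard $\varphi$ as a function of $\zeta$, and put $b_1=(1+b_0)/2$.

Let $a_1,\dots,a_J$ be the zeros in $|\zeta|\le b_1$, with multiplicity, and write
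$$\varphi(\zeta)=u(\zeta)\prod_{j}\frac{\zeta-a_j}{1-\bar a_j\zeta}.$$
The maximum principle gives $|u|\le1$. Evaluating at $0$ gives $|u(0)|\ge\delta$ and $\delta\le b_1^J$. So $J\le J_0$ for a constant $J_0\ge1$.

The function $-\log|u|$ is nonnegative and harmonic on $|\zeta|<b_1$. By Harnack's inequality, $|u|\ge c_0>0$ on $[0,b_0]$. On this interval, therefore, $|\varphi(\zeta)|\ge c_0\prod_j(|\zeta-a_j|/2)$.

If $|\varphi(\zeta)|\le t<c_0$, it follows that $\zeta$ is within $2(t/c_0)^{1/J_0}$ of one of the zeros. This proves the bound for $t<c_0$. For $t\ge c_0$ it is trivial. ∎

**Proof of Theorem 1.** Put $\Lambda=16m$. Cut each parameter cube into $N$ congruent subcubes, and rescale each subcube to $[-1,1]^m$. By Cauchy's estimates, a constant $N$ ensures that every resulting chart $G$ maps the complex polydisc of radius $\Lambda$ into the tube $\mathbb T_\rho$ of Lemma 2. There are boundedly many charts, so it suffices to treat one, say of class $y$.

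Let $\kappa=1/(AN)$. By Assumption 1, $P$ is a mixture that gives weight $\kappa$ to the law of $(G(V),y)$. With probability at least $1-e^{-\kappa n/8}$, at least $\kappa n/2$ examples come from this component. Their parameters $V_i$ are i.i.d. uniform on the cube.

Consider the sets $\{|p|\le t\}$ with $\deg p\le\nu_0$ and $t\ge0$. Each is an intersection of two half-spaces in the space of monomials, so their VC dimension is at most $C(\nu_0+1)^m$. Take $\nu_0=\lfloor c_1n^{1/m}\rfloor$ with $c_1$ small. By the VC inequality, with probability at least $1-e^{-cn}$, the frequency of every such set among the $V_i$ is within $\frac14$ of its uniform measure. These events do not depend on the network or on $\lambda$.

Now take an $(R,\lambda)$-fit network, and let $g$ be a coordinate of $f\circ G-\tau_y$. By Lemma 2(c), $|g|\le C$ on the polydisc. Let $p$ be the Taylor polynomial of $g$ at $0$ of total degree $\nu\le\nu_0$. For $v$ in the cube, Cauchy's estimate for $\zeta\mapsto g(\zeta v)$ gives $|g(v)-p(v)|\le C\Lambda^{-\nu}$.

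The losses sum to at most $nR\lambda$. So at least three quarters of the points $G(V_i)$ have loss at most $8R\lambda/\kappa$. At these points, $|g(V_i)|\le C\sqrt\lambda$ by Lemma 2(b). Therefore $|p|\le C(\sqrt\lambda+\Lambda^{-\nu})$ on at least half of the cube. Lemma 1 gives
$$\sup_{[-1,1]^m}|g|\le C(8m)^\nu\big(\sqrt\lambda+\Lambda^{-\nu}\big).$$
Take the largest $\nu\le\nu_0$ with $\sqrt\lambda\le\Lambda^{-\nu}$. The right side is then at most $C2^{-\nu}\le C(\lambda^c+e^{-cn^{1/m}})$. ∎

On the same event, every class has at least $cn$ examples.

**Proof of Theorem 2.** One of the two points, call it $a$, has $|f(a)-v|\ge\Delta/2$. Let $e$ be the unit vector along $f(a)-v$. Put $g=e\cdot(f-v)$ and $H=1+4R\sqrt K/\Delta$.

For a real unit vector $u$, define $\varphi(r)=g(a+ru)/(Hg(a))$. By Lemma 2(a), it satisfies the conditions of Lemma 3 with $\delta=1/H$. Let $E=\{x\in B:|f(x)-v|\le t\}$. Every point of $E$ is within distance $3$ of $a$ and has $|g|\le t$. So $E$ meets each ray from $a$ in a set of length at most $Ct^c$.

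Let $r_+(u)$ be the distance at which the ray in direction $u$ leaves $B$, or $0$ if it misses $B$. In polar coordinates about $a$,
$$\mathrm{vol}(E)\le Ct^c\int_{\mathbb S^{D-1}}r_+(u)^{D-1}\,du\le Ct^c\,\mathrm{area}(\partial B).$$
The second step holds because the area element of the surface $u\mapsto a+r_+(u)u$ is at least $r_+(u)^{D-1}du$. Finally, $\mathrm{area}(\partial B)=(D/s)\,\mathrm{vol}(B)$. ∎

**Proof of Proposition 1.** By compactness, each class is covered by finitely many analytically embedded cubes. For each of them, $G(V)$ has a bounded density on the manifold. This gives Assumption 1.

The map $\iota(x)=(\cos x_j,\sin x_j)_{j\le D}$ embeds $\mathcal X$ as a compact analytic submanifold of $\mathbb R^{2D}$. A real-analytic function on a closed analytic submanifold of Euclidean space extends analytically to the whole space (Cartan, 1957). So there is an analytic $H_y$ such that $H_y(\iota(x))$ equals $e^{|x|^2}$ on $\mathcal X_y$ and $0$ on the other classes.

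The function $H_y\circ\iota$ is analytic and periodic, so it has a bounded holomorphic extension to some tube. Then $F_y(z)=e^{-\sum_jz_j^2}H_y(\iota(z))$ satisfies Assumption 2 for large $A$. ∎

**Lemma 4.** *Suppose Assumption 2 holds and all widths are at least $K(n+1)$. Then some network has $\mathcal L(\theta)=0$ and $\|\theta\|\le R_0$, where $R_0$ depends only on $A,D,K,\alpha,L$.*

*For $L=1$ and the random first layer of Section 3.2, almost surely some output layer is $(R_0+1,\lambda)$-fit once the width is large enough.*

*Proof.* Let $F=F_y$ and $R_1=2\pi A$. Shifting the contour of integration gives
$$|\hat F(\xi)|+|\nabla\hat F(\xi)|\le Ce^{-|\xi|/(2A)}.$$
Fourier inversion in polar coordinates gives $F(x)=\int_{\mathbb S^{D-1}}g_v(v\cdot x)\,dv$, where $\hat g_v(\omega)=\pi(2\pi)^{-D}|\omega|^{D-1}\hat F(\omega v)$.

The derivative of $\tanh(R_1t)$ has Fourier transform $(\pi\omega/R_1)/\sinh(\pi\omega/2R_1)$. Define a real function $\mu_v$ by
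$$\hat\mu_v(\omega)=\frac{iR_1}{\pi}\sinh\Big(\frac{\pi\omega}{2R_1}\Big)\hat g_v(\omega).$$
Since $\pi/(2R_1)=1/(4A)$, both $\hat\mu_v$ and its derivative are bounded in $L^2$, uniformly in $v$. By Plancherel and Cauchy–Schwarz, $\|\mu_v\|_{L^1}\le C$.

The functions $g_v(t)$ and $\int\tanh(R_1(t-b))\mu_v(b)\,db$ have the same derivative. Both vanish at infinity, because $\hat\mu_v(0)=0$. So they are equal, and
$$F(x)=\iint\tanh\big(R_1(v\cdot x-b)\big)\,\mu_v(b)\,db\,dv,\qquad\iint|\mu_v(b)|\,db\,dv\le C.\tag{1}$$

The mean of a bounded random vector in $\mathbb R^n$ lies in the convex hull of its range. By Carathéodory's theorem, $n+1$ of the units in (1) therefore reproduce $F(x_1),\dots,F(x_n)$ exactly, with coefficients of $\ell_1$ norm at most $C$. Do this for each of the $K$ functions $F_y$.

If $L=1$, output $\sum_y\tau_yF_y$. If $L\ge2$, use the $F_y$ as second-layer pre-activations, and pass each unit forward with weight $1$. On examples of class $y$ the last hidden layer equals $\gamma e_y$, where $\gamma>0$ depends only on $L$. Output weights $\tau_y/\gamma$ then give zero loss.

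For the last claim, estimate (1) by importance sampling from the random units. By the strong law of large numbers, the loss tends to $0$. The $\ell_1$ norms of the output weights tend to limits that we may assume are at most $R_0$. ∎

**Proof of Theorem 3.** By Lemma 4, every near minimizer is $(R_0+1,\lambda)$-fit. By Theorem 1, $f$ maps all of $\mathcal X_y$ to within $C\varepsilon$ of $\tau_y$. Each class has at least $k$ examples, so the first claim follows.

If $r_k(x)\le t$, then $f(x)$ is within $t+C\varepsilon$ of some $\tau_y$. Suppose $C\varepsilon\le|\tau_1-\tau_2|/4$. Then Theorem 2 applies with $\Delta=|\tau_1-\tau_2|/2$, and summing over $y$ gives the second claim. Otherwise $\varepsilon$ exceeds a constant and the claim is trivial.

Now let the sample be corrupted. For a network with bounded norm and bounded logits, Lemma 2 shows that the clean and corrupted losses differ by at most $C\lambda$. Apply this to the network of Lemma 4. It follows that a near minimizer of the corrupted objective has norm at most $C$ and corrupted loss at most $C\lambda$.

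The logits of this near minimizer are bounded by Lemma 2(c), so it is also $(C,\lambda)$-fit on the clean sample. The corruption moves the training embeddings by at most $C\lambda\le C\varepsilon$. The argument above now applies unchanged. ∎

**Proof of Corollary 1.** Here $\varepsilon\le2e^{-cn^{1/m}}$. Given $X'$, the OOD point is uniform on a ball of radius $s$ inside $B(0,2)$. For $r_k$, apply Theorem 3 with $t=C\varepsilon$.

For $T$, the normalizer of the logit layer is at most $C\varepsilon$, and there are at most $L+1$ layers. So $r_k(x)>\sqrt\varepsilon$ implies $T(x)>c/\sqrt\varepsilon$. The OOD point has $r_k>\sqrt\varepsilon$ except with probability $C\varepsilon^c/s$. Since $\mathbb E\,T(X)=1$, Markov's inequality gives $\mathbb P(T(X)\ge c/\sqrt\varepsilon)\le C\sqrt\varepsilon$. ∎

**Proof of Theorem 4.** We perturb a fixed distribution at random. Let $P_0$ be uniform on $K$ disjoint round $m$-spheres in $B(0,\frac12)$, one for each class. Proposition 1 provides its charts, and functions $F_y$ on a tube $\mathbb T_{\rho_0}$ with $\rho_0\le1$. Let $\pi_y$ be an affine map that takes the $y$-th sphere onto $\mathbb S^m$ by a similarity.

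Let $H=(H_1,\dots,H_J)$ be the real spherical harmonics of degree at most $\nu$, orthonormal for the uniform probability on $\mathbb S^m$. Extend them as homogeneous polynomials. Then $J\asymp\nu^m$, and $|H|^2=J$ on $\mathbb S^m$. Choose $\nu\le C(n/\delta)^{1/m}$ so that $J\ge8(n+1)/\delta$. With independent $\zeta_{yj}\sim N(0,I_D)$, put
$$\Psi(z)=z+\sigma\sum_{y,j}\zeta_{yj}\,F_y(z)\,H_j\big(F_y(z)\pi_y(z)\big).$$
On the $y$-th sphere this equals $z+\sigma\sum_j\zeta_{yj}H_j(\pi_y(z))$. Let $P_\Psi$ be the image of $P_0$ under $\Psi$, with labels kept.

*The perturbation is usually admissible.* The map $F_y\pi_y$ is bounded on the tube. By the Bernstein–Walsh inequality, $|H_j|\le C^\nu\sqrt J$ on any fixed bounded complex set. Take $\sigma=\delta C_1^{-\nu}$ with $C_1$ large. By Markov's inequality, with probability at least $1-\delta/4$ we have $|\Psi(z)-z|\le\rho_0/8$ throughout $\mathbb T_{\rho_0}$.

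On this event, Cauchy's estimate shows that $\Psi-\mathrm{id}$ is $\frac12$-Lipschitz on $\mathbb T_{3\rho_0/4}$. The contraction principle gives a holomorphic inverse on $\mathbb T_{\rho_0/2}$. It is real on $\mathbb R^D$ and within $\rho_0/8$ of the identity. The charts $\Psi\circ G$ and the functions $F_y\circ\Psi^{-1}$ show that $P_\Psi\in\mathcal P(A_0)$, for a constant $A_0$.

*The displacement is hidden.* Generate the sample, $X$ and $X'$ by applying $\Psi$ to independent latent points drawn from $P_0$. Condition on all latent points and labels, on the sample, on $X$, and on $U$.

Let $V'\in\mathbb S^m$ represent the latent point of $X'$. Then $X'$ is Gaussian with covariance $\sigma^2d^2I_D$. Here $d$ is the distance from $H(V')$ to the span of the corresponding vectors for the other points of its class.

This span has dimension at most $n+1$. By orthonormality, the squared projection of $H(V')$ onto it has mean at most $n+1$. Hence $d^2\ge J/2\ge1$ except with probability $2(n+1)/J\le\delta/4$. When $d\ge1$, adding $sU$ changes the conditional law of $X'$ by at most $s/\sigma$ in total variation.

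Without the displacement, $X$ and $X'$ are exchangeable, so the expected AUC is $\frac12$. The average of $\mathbb E\,\mathrm{AUC}_s$ over $\Psi$ is therefore at most $\frac12+\delta/4+s/\sigma$. Conditioning on admissibility adds at most $\delta/4$. Finally, the assumed bound on $s$ gives $s\le\delta\sigma/2$ when $C$ is large. ∎

**Proof of Proposition 2.** Almost surely, $X$ and $X'$ are distinct Lebesgue points at which the density is positive. The sample counts in balls of radius proportional to $n^{-1/m}$ around them converge to independent Poisson variables. So their two radii, multiplied by $n^{1/m}$, converge in law to an exchangeable pair with no ties. The radius is $1$-Lipschitz, so the displacement changes this pair by $o(1)$. ∎

**Proof of Theorem 5.** Write the labels as $y_i=\pm1$. Fix $R>0$, and for now allow all widths. Let $\mathcal Z_j$ be the set of functions on $\mathbb R^D$ that occur as layer-$j$ pre-activations when $\|\theta\|\le R$. Each $\mathcal Z_j$ is symmetric and closed under adding constants. It is also convex: this is clear for $j=1$, and for $j\ge2$ we place two networks side by side.

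Call weights $\omega_i>0$ *balanced* if $\sum_i\omega_iy_i=0$, and put $\langle\omega,z\rangle=\sum_i\omega_iy_iz(x_i)$. The *gap* of $z$ is its minimum on the positive examples minus its maximum on the negative ones. Call $z$ *separated* if its gap exceeds its oscillation on the examples of each class.

*Claim.* For balanced $\omega$, any two maximizers of $\langle\omega,\cdot\rangle$ on $\mathcal Z_j$ differ by a constant. Every maximizer is separated and is computed by a network of width one.

For $j=1$, let $\mu_\pm$ be the $\omega$-weighted class means, so that $|\mu_+-\mu_-|>6r_0$. A maximizer has weight vector $R(\mu_+-\mu_-)/|\mu_+-\mu_-|$. Its oscillations are at most $2r_0R$, and its gap exceeds $6r_0R-4r_0R$. So it is separated.

Assume the claim for $j$, and let $z$ maximize $\langle\omega,\tanh z\rangle$ on $\mathcal Z_j$. By first-order optimality, $z$ also maximizes $\langle\omega',\cdot\rangle$, where $\omega_i'=\omega_i\,\mathrm{sech}^2z(x_i)$. These weights are balanced, because constants can be added to $z$. So $z$ is separated and has width one.

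Let $a$ be the minimum of $z$ on the positive examples, and let $-b$ be its maximum on the negative ones. Separation puts the values on positive examples in $[a,2a+b)$, with $a+b>0$. If $a\le0$, then $|z|<b$ on the positive examples and $|z|\ge b$ on the negative ones. This is impossible, since $\omega$ and $\omega'$ are both balanced. So $a>0$, and likewise $b>0$.

By subadditivity, $\tanh(2a+b)-\tanh a\le\tanh a+\tanh b$. The same holds with $a$ and $b$ exchanged, so $\tanh z$ is separated.

Every maximizer $z$ thus has $y_iz(x_i)>0$ for all $i$, and tanh is strictly concave on $(0,\infty)$. So two maximizers must agree on the sample, or their midpoint would be better. They then have the same $\omega'$. By the claim for $j$ they differ by a constant, and so they are equal.

Every element of $\mathcal Z_{j+1}$ has the form $b_0+\sum_la_l\tanh z_l$, with $z_l\in\mathcal Z_j$, $a_l\ge0$ and $\sum_la_l\le R$. The supremum of $\langle\omega,\tanh z\rangle$ is positive, as an increasing function of a separating projection shows. So a maximizer on $\mathcal Z_{j+1}$ has $\sum_la_l=R$, and each $z_l$ with $a_l>0$ is the unique maximizer found above. This proves the claim.

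Now write $f=(z,-z)$. Then $z$ ranges over $\mathcal Z_{L+1}$, and $\mathcal L=\frac1n\sum_i\log(1+e^{-2y_iz(x_i)})$. A minimizer of $\mathcal L$ maximizes $\langle\omega,\cdot\rangle$ for the balanced weights $\omega_i=1/(1+e^{2y_iz(x_i)})$. By the claim, it is computed by a network of width one.

*Existence.* On the sample, each $\mathcal Z_j$ is a compact convex set plus the constants. This follows by induction, since sending a bias to $\pm\infty$ only produces a constant unit. Both classes appear, so $\mathcal L$ attains its minimum for each $R$.

In the resulting width-one network, each hidden pre-activation takes both signs on the sample, so its bias is at most $R$ in absolute value. The output bias is bounded because $\mathcal L\le\log2$. Only $R\le(\log2)/\lambda$ matters for the penalized objective. By compactness, its infimum over all widths is attained at width one.

A minimizer $\theta$ for any given widths is therefore a minimizer over all widths. If $\|\theta\|=0$, then $f$ is constant. Otherwise, apply the above with $R=\|\theta\|$. In both cases $f$ depends only on some $w\cdot x$ with $|w|=1$.

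*The AUC bound.* Since $r_k$ is a function of $w\cdot x$, the bound holds with
$$\psi(s)=\sup_{|w|=1,\ |t|\le s}\mathrm{TV}(w\cdot X,\ w\cdot X+t).$$
Fix a unit vector $w_0$ and $\eta>0$. The function $w_0\cdot x$ is analytic and nonconstant on each class, so its critical points form a null set. Up to total variation $\eta$, the law of $X$ is then a finite sum of smooth densities, each compactly supported in a chart where $w\cdot x$ can serve as the first coordinate for all $w$ near $w_0$.

For these $w$, the total variation in the definition of $\psi$ is at most $2\eta+C_{w_0,\eta}|t|$. Compactness of the sphere gives $\limsup_{s\to0}\psi(s)\le2\eta$, and $\eta$ was arbitrary. ∎

**Proof of Theorem 6.** We use the standard rules for Rademacher complexity $\mathcal R$, defined with absolute values (Bartlett & Mendelson, 2002). Let $\mathcal Z_j^\circ$ consist of the layer-$j$ pre-activations with their own bias removed. These functions are bounded by $R$ on the unit ball, and $\mathcal R(\mathcal Z_1^\circ)\le R/\sqrt n$.

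To handle unbounded biases, we use Taylor's formula. For $|u|\le R$,
$$\tanh(u+b)=\tanh(b-R)+\tanh'(b-R)(u+R)_++\int_{-R}^R\tanh''(t+b)(u-t)_+\,dt .$$
Since $\int_{\mathbb R}|\tanh''|=2$, the contraction inequality gives
$$\mathcal R(\mathcal Z^\circ_{j+1})\le R\big(n^{-1/2}+6\,\mathcal R(\mathcal Z_j^\circ)+6Rn^{-1/2}\big).$$
Hence $\mathcal R(\mathcal Z^\circ_{L+1})\le C/\sqrt n$. By Lemma 2(c), each coordinate of a fit network lies in $2\mathcal Z^\circ_{L+1}+[-C,C]$.

Every training loss is at most $R/n$, so $|f(x_i)-\tau_{y_i}|\le C/\sqrt n$ for all $i$. Now apply symmetrization, contraction and McDiarmid's inequality to each coordinate. With probability at least $1-1/n$, all fit networks satisfy $\mathbb E|f(X)-\tau_Y|\le C\sqrt{\log n/n}$.

Markov's inequality then gives $\mathbb P(r_k(X)>n^{-1/4})\le Cn^{-1/5}$. If $r_k(x)\le n^{-1/4}$, then $f(x)$ is within $2n^{-1/4}$ of some $\tau_y$. By Theorem 2 with $\Delta=|\tau_1-\tau_2|/2$, this happens for the OOD point with probability at most $CDn^{-c}/s$. ∎

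**Proof of Theorem 7.** Put $\beta=(m+1)/2$. We use three known facts.

1. The reproducing kernel Hilbert spaces of $\Theta$ and $\Sigma$ are $H^{D/2}(\mathbb S^{D-1})$ and $H^{D/2+1}(\mathbb S^{D-1})$, with equivalent norms (Holzmüller & Schölpple, 2026, extending Bietti & Bach, 2021).
2. By the trace theorem, the kernels restricted to $\mathcal X$ have the spaces $H^\beta(\mathcal X)$ and $H^{\beta+1}(\mathcal X)$, as in Fuselier & Wright (2012, Theorem 5).
3. Suppose $u\in H^\beta(\mathcal X)$ vanishes on a $Ch$-dense set and $h$ is small. Then $\|u\|_{L^2}\le Ch^\beta\|u\|_{H^\beta}$ and $\|u\|_{L^\infty}\le Ch^{1/2}\|u\|_{H^\beta}$. This is the sampling inequality of Arcangéli et al. (2007), applied in charts.

By a covering argument, with probability at least $1-C/n$ the sample is $Ch$-dense in $\mathcal X$ and every class has at least $cn$ examples. Fix such a sample.

*The limit of training.* The matrix $(\Theta(x_i,x_j))$ is positive definite. The training logits therefore follow a preconditioned gradient flow of a strictly convex coercive function, and they converge to the $\tau_{y_i}$. Hence $r_k(x)=\min_y|f(x)-\tau_y|$.

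Let $f^0$ be the centered logits at initialization, and let $\tau$ be the function on $\mathcal X$ that equals $\tau_y$ on $\mathcal X_y$. Let $I$ denote $\Theta$-interpolation at the sample, and put $E=\mathrm{id}-I$. The difference $f-f^0$ stays in the span of the $\Theta(\cdot,x_i)$. So in the limit,
$$f=I\tau+Ef^0 .$$
For a Gaussian process $g$ with covariance $\Sigma$,
$$\mathrm{Var}\,(Eg)(x)=\sup_{\|u\|_\Sigma\le1}(Eu)(x)^2.\tag{2}$$

*In-distribution points.* On $H^\beta(\mathcal X)$, the operator $E$ is an orthogonal projection for an equivalent norm, and $Eu$ vanishes on the sample.

Let $\psi_j$ be the Laplace–Beltrami eigenfunctions of $\mathcal X$, with eigenvalues $\omega_j^2-1$, normalized in the spectral $H^\beta$ norm. Weyl's law gives $\omega_j\asymp j^{1/m}$. By fact 3,
$$\|E\psi_j\|_{L^2}^2\le Ch^{m+1},\qquad\sum_j(E\psi_j)(x)^2\le Ch\quad\text{for }x\in\mathcal X .$$
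The functions $\psi_j/\omega_j$ form an orthonormal basis of $H^{\beta+1}(\mathcal X)$. Use (2), and split the sum at $\omega_j=1/h$:
$$\int_{\mathcal X}\mathrm{Var}\,(Eg)\le C\sum_j\omega_j^{-2}\|E\psi_j\|^2_{L^2}\le Ch^{m+1}\sum_{\omega_j\le1/h}\omega_j^{-2}+Ch^2\cdot h\le Ch^3 .$$
The last step uses $m\ge3$, which makes the remaining sum $O(h^{2-m})$.

The function $\tau$ is smooth on $\mathcal X$, so $\|E\tau\|^2_{L^2}\le Ch^{m+1}$. On $\mathcal X$ we have $f-\tau=Ef^0-E\tau$, and the density is bounded. This proves the first claim.

*Other points.* Let $\pi$ be the nearest-point projection onto $\mathcal X$. Let $\chi$ be a smooth cutoff that equals $1$ near $\mathcal X$ and is supported in a tubular neighborhood. Consider the function $1-\chi$ and the coordinates of $\chi(x)(x-\pi(x))$.

These finitely many functions are smooth, so their $\Sigma$-norms are bounded. They vanish on $\mathcal X$, so $E$ fixes them. At each $x$, one of them is at least $c\,\mathrm{dist}(x,\mathcal X)$ in absolute value. By (2), the Gaussian variable $f_1(x)-f_2(x)$ has standard deviation at least $c\,\mathrm{dist}(x,\mathcal X)$.

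The event $r_k(x)\le r$ confines this variable to $K$ intervals of length $2\sqrt2\,r$. This proves the second claim.

Finally, threshold at $r=hs^{1/3}$. The two error probabilities are at most $Ch^3/r^2$ and $Cr/s$, and both equal $Chs^{-2/3}$. ∎
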